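# Rare-event simulation in polylogarithmic or bounded expected time for regularly varying random walks with a finite-variance density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be a random walk whose increments have a density, mean 0, variance 1, and a regularly varying right tail of index $\alpha>2$. The estimator of $P(S_n>b)$ due to Blanchet and Liu (2008) is strongly efficient for $b\ge n^{1/2+\epsilon}$ and takes order $n$ operations. We construct an unbiased estimator for every $n$ and every $b$. With probability one, its relative error is at most a deterministic quantity that tends to 0 as $\max(n,b)\to\infty$. In a real-arithmetic model with access to the density, distribution function, and quantile function of an increment, its expected cost is polylogarithmic in $n$, uniformly in $b$. If the left tail also has a finite moment of some order greater than 2, the expected cost is bounded uniformly in both $n$ and $b$. Under that condition we also sample the zero-variance change of measure exactly: the positions of the walk at any $d$ times, given $S_n>b$, are generated in expected time $O(d)$.

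*Keywords:* Rare-event simulation; regular variation; random walk; strong efficiency; moderate deviations; exact conditional sampling

*2020 Mathematics Subject Classification:* Primary 65C05; 60G50. Secondary 60F10; 68W40

## 1. Introduction

This paper concerns the work needed to estimate, without bias and to a given relative accuracy, the tail probability $p(n,b)=P(S_n>b)$ of a regularly varying random walk $S_n=X_1+\cdots+X_n$. The usual benchmark is strong efficiency, meaning that the coefficient of variation of the estimator stays bounded. We seek a stronger guarantee, valid at every threshold, from an estimator that rarely has to generate the $n$ increments.

For centered increments of finite variance, the event $\{S_n>b\}$ has two possible causes. At moderate thresholds all the increments contribute and the tail is close to Gaussian. At high thresholds a single increment is responsible. The two mechanisms compete when $b$ is of order $\sqrt{n\log n}$; see Nagaev (1979).

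For fixed $n$ and $b\to\infty$, strongly efficient estimators were given by Asmussen and Kroese (2006) and Dupuis *et al.* (2007), among others. Blanchet and Liu (2008, Theorem 4) allowed $n$ to grow. They proved that a state-dependent mixture sampler is strongly efficient for $b\ge n^{1/2+\epsilon}$ when the tail index satisfies $\alpha>2$. Chan *et al.* (2012) developed an approach based on resampling. The closest later result that we know is that of Murthy *et al.* (2014, Theorem 1). Their coefficient of variation tends to 0 for $b>n^{1/\min(\alpha,2)+\epsilon}$, where $\alpha>1$ and the left tail is restricted if the variance is infinite. The theorems of Blanchet and Liu and of Murthy *et al.* both stay inside the single-jump region, and both estimators cost order $n$ per replication.

We work in the setting of Blanchet and Liu's algorithm: the increments have a density, mean 0, variance 1, and a regularly varying right tail with $\alpha>2$. Cost is measured in the real-arithmetic model of Section 2. Our main result, Theorem 2, provides an estimator $Z$ such that

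$$
E(Z)=p(n,b),\qquad \Big|\frac{Z}{p(n,b)}-1\Big|\le\varepsilon_{n,b}\quad\text{with probability one},
$$

for all $n\ge1$ and all $b$. The deterministic bound $\varepsilon_{n,b}$ can be kept below any prescribed positive constant, and it tends to 0 as $\max(n,b)\to\infty$. The expected cost, including all preparation that depends on $n$ or $b$, is at most a constant times a fixed power of $\log(n+1)$. If $E|X_1|^{2+\beta}<\infty$ for some $\beta>0$, a condition on the left tail only, the expected cost is **bounded uniformly in $n$ and $b$**.

This improves the earlier finite-variance results in three respects. The restriction on $b$ is removed, the variance bound becomes a bound on every replication, and the linear cost becomes polylogarithmic or constant. Unlike Murthy *et al.*, we make essential use of the density and do not treat infinite variance.

Blanchet and Liu designed their samplers to imitate the zero-variance change of measure, which is the law of the walk given $S_n>b$. Under the additional moment condition, Theorem 3 samples this law exactly. One transition, over any number of steps and from any state, has bounded expected cost.

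The construction has three steps.

1. We estimate the likelihood ratio between a sum of truncated increments and a Gaussian variable. The estimator is unbiased and always close to 1.
2. We restore the large increments, stratifying so that no weight fluctuates appreciably.
3. We use the resulting bounded weights in acceptance/rejection.

Several ingredients are borrowed. Sampling a random frequency in a saddle-point integral is the method of Agarwal *et al.* (2013), who treat light tails with a known transform. Here the transform is unknown, and we estimate its powers by randomizing a series, as in Wagner (1987) and Rhee and Glynn (2015). The series is a variant of the expansion of Bergström (1951). Splitting a smooth component off a density is a classical device in local limit theory. Rejection with an estimated acceptance probability is discussed by Łatuszyński *et al.* (2011). We also use the symmetrization of Asmussen and Kroese (2006) and dynamic programming on rounded summands, as in Dyer (2003). Earlier methods that avoid generating individual increments include those of Devroye (1988), for uniform summands, and Bodini and Durand (2026), for first passages of discrete walks.

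Section 2 fixes the assumptions and the cost model. Sections 3, 4, and 5 carry out the three steps. Section 6 comments on implementation.

## 2. A weighted sampling approach

Let $X,X_1,X_2,\dots$ be independent with common distribution function $F$. Put $\bar F=1-F$, and write $F(D)=P(X\in D)$ for a set $D$. The first of the following conditions is assumed throughout, and the second only where stated.

**(H1)** $X$ has a density $f$, $E(X)=0$, $E(X^2)=1$, and, for some $\alpha>2$, $\bar F(tx)/\bar F(t)\to x^{-\alpha}$ as $t\to\infty$ for each $x>0$.

**(H2)** $E|X|^{2+\beta}<\infty$ for some $\beta\in(0,1]$.

Positive constants $c,C$ may change from line to line. They depend only on $F$ and, once it is introduced, on the accuracy $\varepsilon$ of Theorem 2.

Regular variation gives $\bar F(x/2)\le C\bar F(x)$ for $x>0$, and hence

$$
\bar F(x/s)\le Cs^{C}\bar F(x),\qquad x>0,\ s\ge1. \tag{1}
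$$

It also gives $\bar F(x)\ge cx^{-\alpha-1}$ for $x\ge1$, and $\bar F(x')\sim\bar F(x)$ whenever $x'\sim x\to\infty$. By the central limit theorem, $\inf_kP(S_k\ge0)>0$. Therefore, with $\lambda=2\alpha+2$,

$$
p(n,b)\ge c\,p(m,b)\quad(1\le m\le n),\qquad p(n,b)\ge cn^{-\lambda}\quad(b\le n^2). \tag{2}
$$

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. The following result of A. V. Nagaev is needed only in Section 5.

**Theorem 1.** (Nagaev (1979, Theorem 1.9).) *Under (H1) and (H2),*
$$p(n,b)=(1+o(1))\big(\bar\Phi(b/\sqrt n)+n\bar F(b)\big)$$
*as $n\to\infty$, uniformly over $b\ge\sqrt n$.*

**Cost.** Each of the following costs one unit: an arithmetic operation, a comparison, an integer part, a table access, a uniform random number, and an evaluation of an elementary function or of $\Phi$, $\Phi^{-1}$, $f$, $F$, or $F^{-1}$. In particular, drawing from $F$ or from a Gaussian law conditioned on an interval has bounded cost. The algorithms store a few constants that do not depend on $n$ or $b$; they are listed in Section 6.

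A procedure is *cheap* if its expected cost is $O(1)$ under (H2), and $O(\log^k(n+1))$ under (H1) alone, where $k$ is an absolute constant. A quantity is *negligible* if its modulus is bounded by a deterministic sequence that is $O(n^{-k})$ for every $k$. All bounds, including $O(\cdot)$ and $o(\cdot)$ bounds on random quantities, hold with probability one and uniformly over the stated parameter ranges.

A *sampler* of a finite measure $\nu$ on $\mathbb R$ returns a value $V$ and a weight $W\ge0$ such that

$$
E\big(Wg(V)\big)=\int g\,d\nu\quad\text{for every bounded measurable }g.
$$

Thus $E(W)=\nu(\mathbb R)$. We write $\nu|_I$ for the restriction of $\nu$ to $I$. Separate calls use independent randomness. We shall use four elementary rules.

* *Addition.* Given outputs $(V_i,W_i)$ for measures $\nu_i$, set $W=\sum_iW_i$ and choose $V=V_i$ with probability $W_i/W$ (arbitrarily if $W=0$). This is a sampler of $\sum_i\nu_i$.
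* *Composition.* Run a sampler of $\nu$, obtaining a value $y$. Then run a sampler of a measure $\nu'_y$ and multiply the weights. This is a sampler of $\int\nu'_y\,\nu(dy)$.
* *Thinning* (Russian roulette). Suppose that an estimator or a weight is negligible and has expected cost $O(n^k)$. Compute it with probability $n^{-k}$ and multiply it by $n^k$; otherwise return 0. The mean is unchanged, the result is negligible, and the expected cost is $O(1)$.
* *Rejection.* If $W\le w$ for a known $w$, repeat the sampler, accepting $V$ with probability $W/w$. The accepted value has law $\nu/\nu(\mathbb R)$. By Wald's identity, the expected cost is $w/\nu(\mathbb R)$ times that of one trial.

Finally, the *stratified estimator* of $\int g\,dF$ over a finite family of cells $D$ is $\sum_DF(D)g(X_D)$, where $X_D$ is drawn from $F$ conditioned on $D$. Cells and strata of probability zero always contribute zero.

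## 3. Gaussian proposals for the small increments

In this section $n$ is sufficiently large. Put

$$
\ell=\log n,\qquad u=\sqrt n/\ell^4,\qquad \omega=F([-u,u])\ge1-\ell^8/n.
$$

Let $H$ be the law of $X$ given $|X|\le u$. Denote its density by $h$, and let $M(z)=\int e^{zx}h(x)\,dx$ for complex $z$. We cannot evaluate $M$, but the next lemma is an adequate substitute. Its proof is postponed to the end of the section.

**Lemma 1.** *One can cheaply compute deterministic numbers $\mu,\sigma$, with $|\mu|\le1/u$ and $1/2\le\sigma\le1$, that have the following property. Let $G(z)=\exp(\mu z+\sigma^2z^2/2)$. For every complex $z$ with $|z|\le6\ell/\sqrt n$ there is a cheap unbiased estimator $\hat M(z)$ of $M(z)$ such that*

$$
|\hat M(z)/G(z)-1|\le C/(n\ell). \tag{3}
$$

For $n/4\le m\le n$, let $\gamma_m$ be the $N(m\mu,m\sigma^2)$ law, with density $\varphi_m$, and set

$$
\mathcal C_m=\{y:|y-m\mu|\le\ell\sigma\sqrt m\},\qquad t_0=\frac{\ell}{\sigma\sqrt m}\in\Big[\frac{\ell}{\sqrt n},\frac{4\ell}{\sqrt n}\Big].
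$$

The complement of $\mathcal C_m$ has negligible $\gamma_m$-measure. Taking expectations in (3) shows that

$$
M(\theta)^m=(1+O(1/\ell))\,G(\theta)^m,\qquad -t_0\le\theta\le t_0. \tag{4}
$$

Since $f$ may be very irregular, we split off a smooth part. Let $B$ be the density of the sum of three independent uniform variables on $(-1/2,1/2)$, so that $0\le B\le1$. Choose a Lebesgue point $x_0$ of $f$ with $f(x_0)>0$, and put

$$
a(x)=f(x_0)B((x-x_0)/s_0),\qquad r=f-a.
$$

As $s_0\downarrow0$, we have $\int r^-\le\int_{|x-x_0|\le3s_0/2}|f(x)-f(x_0)|\,dx=o(s_0)$. We can therefore fix $s_0>0$ such that

$$
\rho:=\int|r|=1-f(x_0)s_0+2\int r^-<1.
$$

The density $|r|/\rho$ can be sampled at bounded expected cost, by rejection from the density proportional to $f+a$.

Set $a_n=a/\omega$ and $r_n=r\mathbf 1_{[-u,u]}/\omega$, so that $h=a_n+r_n$. Write $M=A+R$ for the corresponding transforms. Then

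$$
A(z)=\frac{f(x_0)s_0}{\omega}e^{zx_0}\Big(\frac{\sinh(s_0z/2)}{s_0z/2}\Big)^3,\qquad |A(\theta+it)|\le\frac{C}{(1+|t|)^3}\quad(|\theta|\le1). \tag{5}
$$

Because $0\le r_n^+\le h$, the function $h_m=h^{*m}-(r_n^+)^{*m}$ is nonnegative.

**Proposition 1.** *For $n/4\le m\le n$ and $y\in\mathcal C_m$, one can cheaply generate a real random variable $L(y)$ such that $|L(y)-1|\le C/\ell$ and, for almost every $y\in\mathcal C_m$, $E(L(y))=h_m(y)/\varphi_m(y)$.*

*Proof.* Put $\theta=(y-m\mu)/(m\sigma^2)$, so that $|\theta|\le t_0$, and write $z=\theta+it$. Let $\psi$ be the $N(0,1/(m\sigma^2))$ density. Completing the square gives

$$
\frac{e^{-zy}G(z)^m}{2\pi\varphi_m(y)}=\psi(t). \tag{6}
$$

The function $h^{*m}-r_n^{*m}$ has the continuous, compactly supported version $a_n*\sum_{k=0}^{m-1}h^{*k}*r_n^{*(m-1-k)}$. By (5), its transform $M(z)^m-R(z)^m$ is integrable in $t$. Fourier inversion yields $h_m(y)/\varphi_m(y)=T_1+T_2+T_3$, where

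$$
T_1=\int_{|t|\le t_0}\Big(\frac{M(z)}{G(z)}\Big)^m\psi(t)\,dt,
$$

$$
T_2=\int_{\mathbb R}\frac{e^{-zy}}{2\pi\varphi_m(y)}\big(M(z)^m\mathbf 1(|t|>t_0)-R(z)^m\big)\,dt,
$$

$$
T_3=\frac{r_n^{*m}(y)-(r_n^+)^{*m}(y)}{\varphi_m(y)}.
$$

*The term $T_1$.* Draw $t$ from $\psi$ conditioned on $|t|\le t_0$; then $|z|\le6\ell/\sqrt n$. Draw $K$ with $P(K=k)=2^{-k}$, $k\ge1$. Generate conditionally independent copies $\Delta_1,\dots,\Delta_K$ of $\hat M(z)/G(z)-1$, and put

$$
L_1=(1-2\bar\Phi(\ell))\Big(1+2^K\binom mK\Delta_1\cdots\Delta_K\Big).
$$

The binomial theorem gives $E(L_1)=T_1$. By (3), the term containing the $\Delta_i$ has modulus at most $(2C/\ell)^K$. Hence $L_1=1+O(1/\ell)$. The estimator is cheap because $E(K)=2$.

*The term $T_2$.* Since $|\theta|u\to0$, we have $M(\theta)\to1$ and $|R(z)|\le\rho+o(1)$. Moreover, the tilted density $e^{\theta x}h(x)/M(\theta)$ is at least $f(x)/2$ on $[-2,2]$, and $F([-2,2])\ge3/4$.

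The characteristic function of $F$ conditioned on $[-2,2]$ has modulus at most $1-c\min(t^2,1)$. Near 0 this follows from Taylor's theorem. Away from 0 it follows from absolute continuity and the Riemann–Lebesgue lemma. Consequently,

$$
|M(z)|\le M(\theta)\big(1-c\min(t^2,1)\big).
$$

Draw $t$ from the probability density $(1+|t|)^{-3}$, and cut $[-u,u]$ into $\lceil n^2(1+|t|)\rceil$ equal cells. On each cell, $e^{zx}$ varies by at most $1/n$. Generate $m$ conditionally independent stratified estimators $M_1,\dots,M_m$ of $\int e^{zx}H(dx)$, and set $R_i=M_i-A(z)$. Then $|M_i-M(z)|=|R_i-R(z)|\le1/n$.

Thus, with $\Lambda=M(\theta)(1-c\ell^2/n)$ and a smaller $c$, we have $|R_i|\le\Lambda$ for all $t$, and $|M_i|\le\Lambda$ for $|t|>t_0$. Define

$$
Q=\mathbf 1(|t|>t_0)\prod_{i=1}^mM_i-\prod_{i=1}^mR_i,\qquad L_2=(1+|t|)^3\frac{e^{-zy}}{2\pi\varphi_m(y)}\,Q.
$$

If $|t|>t_0$, telescoping gives $|Q|\le m|A(z)|\Lambda^{m-1}$. Otherwise $|Q|\le\Lambda^m$. By (4) and by (6) at $t=0$,

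$$
\frac{|e^{-zy}|}{2\pi\varphi_m(y)}\le C\sqrt n\,M(\theta)^{-m}.
$$

Together with (5), this gives $|L_2|\le Cn^{3/2}e^{-c\ell^2}$, which is negligible. Independence gives $E(L_2)=T_2$. The expected cost is $O(n^3)$, because $E|t|<\infty$. We thin $L_2$.

*The term $T_3$.* We have

$$
r_n^{*m}-(r_n^+)^{*m}=-\sum_{k=0}^{m-1}r_n^-*r_n^{*k}*(r_n^+)^{*(m-1-k)},\qquad 0\le r_n^-\le a_n\le C.
$$

To estimate a summand at $y$, draw $m-1$ independent points from $|r|/\rho$. Evaluate $r_n^-$ at $y$ minus their sum, and multiply by the $m-1$ signed likelihood ratios. Each ratio has modulus at most $\rho/\omega$. Since $\varphi_m(y)\ge cn^{-1/2}e^{-\ell^2/2}$, we obtain an unbiased estimator $L_3$ of $T_3$ with

$$
|L_3|\le Cn^{3/2}e^{\ell^2/2}(\rho/\omega)^{m-1}.
$$

It is negligible and has polynomial expected cost, so we thin it too.

The real part of the sum of the three estimators has the required properties. ∎

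**Proposition 2.** *For $n/4\le m\le n$ and any interval $I$, the measure $H^{*m}|_I$ has a cheap sampler whose weight equals $(1+O(1/\ell))\gamma_m(I)$ plus a negligible term.*

*Proof.* We add samplers for the three terms in

$$
H^{*m}|_I=h_m\mathbf 1_{I\cap\mathcal C_m}\,dy+(r_n^+)^{*m}\mathbf 1_{I\cap\mathcal C_m}\,dy+H^{*m}|_{I\setminus\mathcal C_m}.
$$

For the first, draw $V$ from $\gamma_m$ conditioned on $I\cap\mathcal C_m$, and use the weight $\gamma_m(I\cap\mathcal C_m)L(V)$. By Proposition 1, this weight is nonnegative and has the stated form.

For the second, draw $m$ points from $|r|/\rho$ and return their sum. The likelihood-ratio weight is at most $(\rho/\omega)^m$.

For the third, treat the two sides of $\mathcal C_m$ separately. They are the sets $\{y:\theta(y-m\mu)>\ell^2\}$ with $\theta=\pm t_0$. Cut $[-u,u]$ into $n^2$ equal cells, and let $[x]$ be the left endpoint of the cell containing $x$. Then $|\theta(x-[x])|\le1/n$, and $\tilde M=\int e^{\theta[x]}H(dx)$ is a computable finite sum.

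Draw $m$ independent points $Y_i$ from $e^{\theta[x]}H(dx)/\tilde M$, and let $V$ be their sum. Use the weight $\tilde M^m\exp(-\theta\sum_i[Y_i])$ if $V$ lies in $I$ and on the chosen side, and the weight 0 otherwise. By (4), the weight is at most

$$
e^2M(\theta)^me^{-\theta m\mu-\ell^2}\le Ce^{-\ell^2/2}.
$$

The second and third samplers have negligible weights and polynomial expected cost. Thinning completes the proof. ∎

It remains to prove the lemma.

*Proof of Lemma 1.* Let $g(x)=(e^{zx}-1)\mathbf 1(|x|\le u)-zx$, so that $M(z)=1+E(g(X))/\omega$. It is enough to construct a cheap unbiased estimator $\hat g$ of $E(g(X))$ with

$$
\hat g=\mu z+\sigma^2z^2/2+O(1/(n\ell)). \tag{7}
$$

Indeed, $\mu z+\sigma^2z^2/2=O(\ell^5/n)$ and $1/\omega=1+O(\ell^8/n)$, so $\hat M=1+\hat g/\omega$ then satisfies (3). Note that $|z|u\le6\ell^{-3}\le1$.

*Under (H2).* Take $\mu=0$ and $\sigma=1$, and let $g_1(x)=g(x)-z^2x^2/2$. We have $|g_1(x)|\le|zx|^3$ for $|x|\le u$, and $|g_1(x)|\le|zx|+|zx|^2/2$ otherwise. In both cases,

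$$
|g_1(x)|\le2(|x|/u)^{2+\beta/2}.
$$

Let $D_0=[-1,1]$ and $D_k=\{2^{k-1}<|x|\le2^k\}$ for $k\ge1$. Then $F(D_k)\le C2^{-k(2+\beta)}$. Draw $k\ge0$ with probability $\pi_k$ proportional to $2^{-k\beta/2}$, draw $Y$ from $F$ conditioned on $D_k$, and set

$$
\hat g=z^2/2+F(D_k)g_1(Y)/\pi_k.
$$

This estimator is unbiased and has bounded cost. Its second term is $O(u^{-2-\beta/2})=o(1/(n\ell))$, which proves (7).

*Under (H1) alone.* Put $\eta=\ell^{-6}$. Cut the line at the points $\pm u(1+\eta)^k$, $k_1\le k\le k_2$. Here $k_1$ is the largest integer with $u(1+\eta)^{k_1}\le\eta$, and $k_2$ is the smallest with $u':=u(1+\eta)^{k_2}\ge n$. There are $O(\ell^7)$ bounded cells. Call such a cell *inner* if it lies in $[-u,u]$ and *outer* otherwise. Let $x_D$ be the point of the closure of $D$ nearest to 0, and define

$$
\mu=-\sum_{D\text{ outer}}F(D)x_D,\qquad \sigma^2=\sum_{D\text{ inner}}F(D)x_D^2.
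$$

Then $|\mu|\le E(|X|;|X|>u)\le1/u$, $\sigma\le1$, and $\sigma\to1$. For $x\in D$,

$$
|g(x)-z^2x_D^2/2|\le C|z|^2(\ell^{-3}x_D^2+\eta^2)\quad\text{if $D$ is inner},
$$

$$
|g(x)+zx_D|\le\eta|z||x_D|\quad\text{if $D$ is outer}.
$$

Hence the stratified estimator over the bounded cells differs from $\mu z+\sigma^2z^2/2$ by at most $C|z|^2\ell^{-3}+\eta|z|/u=O(1/(n\ell))$.

For the rest of the line, draw $k\ge1$ with probability $2^{-k}$, and draw $Y$ from $F$ conditioned on $D=\{2^{k-1}u'<|x|\le2^ku'\}$. Add the term $2^kF(D)g(Y)$. By Chebyshev's inequality, its modulus is at most $4|z|/n$. The total is unbiased, cheap, and satisfies (7). ∎

## 4. Efficiency at all thresholds

We continue to take $n$ large. Call an increment *large* if it lies in $\mathcal L$, where $\mathcal L=\{|x|>u\}$ under (H2), and $\mathcal L=(u,\infty)$ otherwise. Let $q=F(\mathcal L)$, and let $F_{\mathcal L}$ be the law of a large increment. The positive part of $X$ always has a finite moment of some order greater than 2. Thus, in both cases, there is a fixed $\kappa\in(0,1)$ such that

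$$
nq\le n^{-\kappa}.
$$

Let $\nu_m$ be the law of $S_m$ given that none of its increments is large. For $m\le n$,

$$
\nu_m(\cdot)\le2P(S_m\in\cdot),\qquad \nu_m(nu,\infty)=0. \tag{8}
$$

Conditioning on the number of large increments gives

$$
P(S_n\in\cdot)=\sum_{j=0}^nw_j\,\nu_{n-j}*F_{\mathcal L}^{*j},\qquad w_j=\binom njq^j(1-q)^{n-j}. \tag{9}
$$

The next lemma collects what we need about $\nu_m$. Part (ii) controls the region where the Gaussian and single-jump mechanisms compete. The proof follows that of the main theorem.

**Lemma 2.** *There is a fixed $\delta\in(0,1/2)$ such that the following hold for large $n$ and $n/2\le m\le n$.*

(i) *For every interval $I$, the measure $\nu_m|_I$ has a cheap sampler with $|W-\nu_m(I)|\le C/\ell$. If $I\subset(0,\infty)$, then $|W-\nu_m(I)|$ is at most $C\nu_m(I)/\ell$ plus a negligible term.*

(ii) *If $0<b\le n^2$, then $\nu_m((1-\delta)b,\infty)\le Cn^{\kappa/2}p(n,b)$.*

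(iii) *If $b\le\delta\sqrt{n\ell}$, then $p(n,b)\ge cn^{-\kappa/2}$.*

For $m<n/2$ we sample $\nu_m|_I$ by direct simulation, with the indicator of $I$ as the weight. For any $m$, if $I\subset(nu,\infty)$ we return the weight 0, as (8) permits.

**Algorithm 1.** The inputs are $n$, $b$, an integer $1\le j\le n$, and an interval $I$.

(i) Draw $(y,W)$ from the sampler of $\nu_{n-j}|_I$, and set $s=(b-y)/j$.

(ii) Draw $Y_1$ from $F_{\mathcal L}$ conditioned on $(s,\infty)$, and draw $Y_2,\dots,Y_j$ from $F_{\mathcal L}$.

(iii) Return $V=y+Y_1+\cdots+Y_j$ with the weight

$$
W_{j,I}=j\,w_j\,F_{\mathcal L}((s,\infty))\,W\,\mathbf 1\big(Y_1=\max_iY_i,\ V>b\big).
$$

On the event $\{V>b\}$ the largest $Y_i$ must exceed $s$, and ties have probability zero. By symmetry, Algorithm 1 is therefore a sampler of the restriction of $w_j(\nu_{n-j}|_I)*F_{\mathcal L}^{*j}$ to $(b,\infty)$. Its weight satisfies

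$$
2^{j-1}W_{j,I}\le\frac{(2nq)^{j-1}}{(j-1)!}\;n\min(q,\bar F(s))\;W. \tag{10}
$$

**Algorithm 2.** The inputs are a large $n$ and $b\in[-\infty,\infty)$.

(i) If $b\le\delta\sqrt{n\ell}$, let $\mathcal I=\{\mathbb R\}$. Otherwise put $b_1=b^{1/2}n^{1/4}$, and let $\mathcal I$ consist of

$$
I_0=[-b_1,b_1],\quad I_1=(-\infty,-b_1),\quad I_2=(b_1,(1-\delta)b],\quad I_3=((1-\delta)b,\infty).
$$

(ii) Run the sampler of $\nu_n|_{(b,\infty)}$, and multiply its weight by $w_0$.

(iii) For each $I\in\mathcal I$, run Algorithm 1 with $j=1$.

(iv) Draw $J$ with $P(J=j)=2^{1-j}$, $j\ge2$. If $J\le n$, then for each $I\in\mathcal I$ run Algorithm 1 with $j=J$, and multiply its weight by $2^{J-1}$.

(v) Combine all outputs by the addition rule, and return the result $(V,Z)$.

We can now prove the main result.

**Theorem 2.** *Assume (H1) and fix $\varepsilon\in(0,1)$. There is an algorithm which, for every $n\ge1$ and $b\in[-\infty,\infty)$, returns a pair $(V,Z)$ with the following properties.*

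(a) *$E(Zg(V))=E(g(S_n);S_n>b)$ for every bounded measurable $g$. In particular, $E(Z)=P(S_n>b)$.*

(b) *With probability one,*

$$
\Big|\frac{Z}{P(S_n>b)}-1\Big|\le\varepsilon_{n,b}\le\varepsilon,
$$

*where $\varepsilon_{n,b}$ is deterministic and tends to 0 as $\max(n,b)\to\infty$.*

(c) *The expected cost is at most $C\log^k(n+1)$, where $k$ is an absolute constant. Under (H2) it is at most $C$. Here $C$ depends only on $F$ and $\varepsilon$.*

*Proof.* We first analyze Algorithm 2 as $n\to\infty$. Write $p=p(n,b)$. Property (a) follows from (9). Property (c) holds because $E(J)<\infty$ and direct simulation is used only when $J>n/2$, in which case it costs $O(J)$.

The estimator $Z$ is a sum of at most nine weights. We show that each lies in a deterministic interval of length $o(p)$, uniformly in $b$. The same is then true of $Z$. Since $E(Z)=p$, it follows that $|Z-p|=o(p)$. By (2), negligible terms are $o(p)$ whenever $b\le n^2$.

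*No large increment.* Consider step (ii). If $b<0$, then $p\ge c$ and the first bound in Lemma 2(i) suffices. If $0\le b\le n^2$, use the second bound and $\nu_n(b,\infty)\le2p$. If $b>n^2$, the weight is 0.

*Large increments, $b\le\delta\sqrt{n\ell}$.* We always have $W\le C$ in (10). Hence each weight in steps (iii) and (iv) is at most $Cn^{-\kappa}$. This is $o(p)$ by Lemma 2(iii).

*Large increments, $b>\delta\sqrt{n\ell}$.* Here $b_1/b\to0$ and $n/b_1^2\to0$ uniformly. By (8) and Chebyshev's inequality, $\nu_{n-1}(I_0)\to1$. For $y\in I_0$ we have $b-y>u$ and $b-y\sim b$. The indicator in Algorithm 1 equals 1 when $j=1$, so

$$
W_{1,I_0}=n(1-q)^{n-1}\bar F(b-y)\,W=(1+o(1))\,n\bar F(b).
$$

The mean of this weight is at most $p$. Thus $n\bar F(b)\le(1+o(1))p$, and $W_{1,I_0}$ lies in a deterministic interval of length $o(p)$. All the remaining weights are themselves $o(p)$:

* If $j=1$ and $I\in\{I_1,I_2\}$, then $W=o(1)$ and $s\ge\delta b$. By (1) and (10), the weight is $o(n\bar F(b))$.
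* If $j\ge2$ and $I\ne I_3$, then $s\ge\delta b/j$. By (1) and (10), the weight is at most
$$
C\frac{(2nq)^{j-1}j^C}{(j-1)!}\,n\bar F(b)\le Cn^{-\kappa}\,n\bar F(b).
$$
* If $I=I_3$ and $j\ge1$, the weight is at most $(2nq)^jW$, and it vanishes when $b>n^2$. Let $b\le n^2$. For $j\le n/2$, Lemma 2(i) and (ii) give $W\le Cn^{\kappa/2}p$, so the weight is at most $Cn^{-\kappa/2}p$. For $j>n/2$ the weight is negligible.

This proves that $Z/p\to1$ uniformly in $b$. Choose $n_0$ so that all the preceding constructions apply, and the relative error is at most $\varepsilon$, for $n\ge n_0$.

*The case $n<n_0$, $b$ large.* Put $T=\max(X_1,\dots,X_{n-1},b-S_{n-1})$, and note that $T\ge b/n$. By symmetry,

$$
P(S_n\in\cdot\,,\ S_n>b)=nP(S_n\in\cdot\,,\ X_n>T).
$$

Stratify $(X_1,\dots,X_{n-1})$ according to which coordinates exceed $\sqrt b$ in modulus. In each of the $2^{n-1}$ strata, draw this vector and then draw $X_n$ conditioned on $X_n>T$. Give the sum the weight $n\bar F(T)$ times the probability of the stratum, and apply the addition rule.

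As $b\to\infty$, the stratum with no exceedance has weight $(1+o(1))n\bar F(b)$. Every other stratum has weight at most $n\bar F(b/n)/b=o(\bar F(b))$. The relative error therefore tends to 0. Choose $b_0$ so that it is at most $\varepsilon$ for $b>b_0$ and all $n<n_0$.

*The case $n<n_0$, $b\le b_0$.* Here $p\ge c$. Cut the line into $N_0$ intervals of equal $F$-probability. Independently for each $i\le n$, draw one point from $F$ conditioned on each interval, and let $\hat F_i$ be the empirical law of these points. Then $E(\hat F_i)=F$, and the two distribution functions differ by at most $1/N_0$.

The convolution $\hat F_1*\cdots*\hat F_n$ has mean $F^{*n}$. Replacing one factor at a time shows that its distribution function is within $n/N_0$ of that of $F^{*n}$. Apply the addition rule to its atoms in $(b,\infty)$. For a sufficiently large fixed $N_0$, the relative error is at most $\varepsilon$.

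In the last two cases (a) holds by construction and the cost is bounded. ∎

In particular,

$$
\sup_{n\ge1,\ b\in\mathbb R}\frac{E(Z^2)}{P(S_n>b)^2}\le1+\varepsilon^2.
$$

This is the efficiency criterion of Blanchet and Liu (2008) with no restriction on the threshold. We now supply the postponed proof.

*Proof of Lemma 2.* We construct a cheap sampler whose weight satisfies

$$
W=(1+O(1/\ell))\,\Gamma(I)+\mathcal E. \tag{11}
$$

Here $\Gamma$ is a deterministic mixture of Gaussian laws with variances at least $n/16$. It has total mass at most 1 and does not depend on $I$. The error $\mathcal E$ is $O(1/\ell)$, and is negligible if $I\subset(0,\infty)$. Taking expectations shows that $\nu_m(I)$ has the same form, and (i) follows.

Under (H2), $\nu_m=H^{*m}$, and Proposition 2 gives (11) with $\Gamma=\gamma_m$.

Otherwise the increments underlying $\nu_m$ have the law of $X$ given $X\le u$. Let $N$ be the number of them below $-u$, and let $-D$ be the sum of those $N$ increments. Given $(N,D)$, the other increments have a sum with law $H^{*(m-N)}$. Also,

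$$
E(N)\le2\ell^8,\qquad E(D)\le2\sqrt n\,\ell^4.
$$

Put $j_0=\lceil\ell^9\rceil$. Then $P(N>j_0)\le(2\ell^8)^{j_0}/j_0!$ is negligible. We handle this event by direct conditional simulation, which has polynomial cost, followed by thinning.

Let $\eta=\sqrt n/(j_0\ell^2)$ and $k_0=\lceil\sqrt n\,\ell^5/\eta\rceil$. Give each increment $x<-u$ the integer code $\min(\lfloor|x|/\eta\rfloor,k_0)$. For $j\le j_0$ and $k\le j_0k_0$, consider the stratum on which $N=j$ and the codes sum to $k$. Denote its probability by $\pi_{jk}$.

The law of a code is computable from $F$. Its first $j_0$ convolution powers, and hence all the $\pi_{jk}$, can be tabulated in $\ell^{O(1)}$ operations. The same table lets us draw the codes one at a time given their sum. We can then draw each increment given its code.

In every stratum, draw $D$ in this way and run the sampler of $H^{*(m-j)}|_{I+D}$ from Proposition 2. Subtract $D$ from its value and multiply its weight by $\pi_{jk}$. Adding these samplers and the one for $\{N>j_0\}$ gives a cheap sampler of $\nu_m|_I$.

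If $k<k_0$, then $0\le D-k\eta\le\sqrt n/\ell^2$. A shift of this size changes $\varphi_{m-j}$ by a factor $1+O(1/\ell)$ on $\mathcal C_{m-j}$, and both Gaussian laws give negligible mass to the complement. Up to a negligible term, these strata therefore contribute $(1+O(1/\ell))\Gamma(I)$, where

$$
\Gamma(I)=\sum_{j\le j_0,\ k<k_0}\pi_{jk}\,\gamma_{m-j}(I+k\eta).
$$

If $k\ge k_0$, then $D\ge\sqrt n\,\ell^5$. By Markov's inequality these strata have total probability at most $2/\ell$, so they contribute $O(1/\ell)$. If $I\subset(0,\infty)$, their contribution is negligible, because $I+D\subset(\sqrt n\,\ell^5,\infty)$ while $n|\mu|\le\sqrt n\,\ell^4$. This proves (11).

For (ii) and (iii), let $\gamma$ be a Gaussian law with variance at least $n/16$. Hölder's inequality, applied to the likelihood ratio of a shift by $s\ge0$, gives

$$
\gamma(b-s,\infty)\le\exp\Big(\frac{8s^2}{\zeta n}\Big)\gamma(b,\infty)^{1-\zeta},\qquad 0<\zeta<1.
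$$

By concavity the same inequality holds for $\Gamma$. Take $\zeta=\kappa/(4\lambda)$ and $\chi=4\sqrt\lambda$. Fix $\delta\in(0,1/2)$ with $8\delta^2\chi^2/\zeta\le\kappa/4$, and let $s=\delta\chi\sqrt{n\ell}$.

For $0<b\le n^2$, (2), (8), and (11) give $\Gamma(b,\infty)\le Cp(n,b)$ and $p(n,b)^{-\zeta}\le Cn^{\kappa/4}$. Consequently,

$$
\Gamma(b-s,\infty)\le Cn^{\kappa/2}p(n,b). \tag{12}
$$

We have $\nu_m(0,\infty)\ge P(S_m>0)-nq\ge c$, and hence $\Gamma(0,\infty)\ge c$. Taking $b=s$ in (12) and using monotonicity in $b$ proves (iii).

If $0<b\le\chi\sqrt{n\ell}$, then $(1-\delta)b\ge b-s$, so (11) and (12) prove (ii). Finally, suppose that $\chi\sqrt{n\ell}<b\le n^2$. Let $\theta=(\chi/4)\sqrt{\ell/n}$, so that $\theta u\le1$. Since $e^x\le1+x+x^2$ for $x\le1$ and $E(X;X\le u)\le0$, we have $E(e^{\theta X};X\le u)\le1+\theta^2$. Chernoff's bound gives

$$
\nu_m(b/2,\infty)\le2\exp\big(n\theta^2-\theta\chi\sqrt{n\ell}/2\big)=2n^{-\lambda}\le Cp(n,b).
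$$

This completes the proof of (ii). ∎

## 5. The zero-variance change of measure

An almost sure bound on the weight makes exact conditional sampling possible. We begin with the endpoint of the walk.

**Proposition 3.** *Under (H1), one can cheaply generate a variable whose law is exactly that of $S_n$ given $S_n>b$. The cost bound is uniform in $b$.*

*Proof.* Apply Theorem 2 with $\varepsilon=1/3$, and let $Z'$ be the weight from a preliminary run. Every later weight satisfies $Z\le4p(n,b)/3\le2Z'$. Use the rejection rule with $w=2Z'$. The expected number of trials is at most $8/3$. ∎

Given $S_n>b$, the walk is a time-inhomogeneous Markov chain. For $k<n$, its position after $k$ steps has law

$$
\frac{p(n-k,b-s)}{p(n,b)}\,P(S_k\in ds). \tag{13}
$$

For $k=1$ this is, up to scaling, the zero-variance kernel of Blanchet and Liu (2008, Section 2). It can be sampled although neither tail probability in (13) is known.

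**Theorem 3.** *Assume (H1) and (H2). For any $1\le k\le n$ and $b\in\mathbb R$, the law of $S_k$ given $S_n>b$ can be sampled exactly at expected cost at most $C$, where $C$ depends only on $F$. Consequently, for any $1\le k_1<\cdots<k_d\le n$, the law of $(S_{k_1},\dots,S_{k_d})$ given $S_n>b$ can be sampled exactly at expected cost at most $Cd$.*

*Proof.* Given $S_{k_1}=s$, the rest of the conditioned walk is a walk of $n-k_1$ steps conditioned to end above $b-s$. The second assertion thus follows by applying the first $d$ times. Proposition 3 covers $k=n$, so let $m=n-k\ge1$.

Define

$$
v(n,b)=\bar\Phi(b/\sqrt n)+\min(1,n\bar F(b)).
$$

Then

$$
c\,v(n,b)\le p(n,b)\le C\,v(n,b)\qquad\text{for all } n\ge1,\ b\in\mathbb R. \tag{14}
$$

For $b\le\sqrt n$, both $p$ and $v$ are bounded above and away from 0. For $b>\sqrt n$ we have $n\bar F(b)\le1$, and Theorem 1 gives (14) for large $n$. For the remaining finitely many $n$, use $c\bar F(b)\le p(n,b)\le n\bar F(b/n)$, inequality (1), and $\bar\Phi(b/\sqrt n)\le C\bar F(b)$.

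*An envelope.* Let $\xi$ have law $N(0,m)$. We construct a step function $g$ such that

$$
\min(1,n\bar F(b-s))\le g(s)\ \text{ for all } s,\qquad E(g(S_k))+E(g(\xi))\le Cv(n,b). \tag{15}
$$

Put $x=b/\sqrt n$. If $x<2$, take $g=1$. Otherwise, let $\chi=4\sqrt\lambda$ and $\delta'=\beta/(4\chi^2)$, and take

$$
g(s)=n\bar F(\delta'b)+\min(1,n\bar F(n/b))\,\mathbf 1(s>(1-\delta')b)+\mathbf 1(s>b-n/b).
$$

The first part of (15) follows from the monotonicity of $\bar F$. For the second, note that $P(S_k>t)$ and $P(\xi>t)$ are at most $Cv(n,t)$ for $t\ge0$. Both thresholds in $g$ are at least $b/2$. By (1), the two expectations are therefore at most a constant times

$$
n\bar F(b)+\bar\Phi(x-1/x)+\min(1,n\bar F(n/b))\,\bar\Phi((1-\delta')x).
$$

The standard bounds on Mills' ratio give $\bar\Phi(x-1/x)\le C\bar\Phi(x)$ and $\bar\Phi((1-\delta')x)\le Ce^{\delta'x^2}\bar\Phi(x)$. Markov's inequality gives $n\bar F(n/b)\le Cn^{-\beta/2}x^3$.

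If $x\le\chi\sqrt{\log n}$, the last term in the display is thus at most $Cn^{-\beta/4}x^3\bar\Phi(x)\le C\bar\Phi(x)$. If $x>\chi\sqrt{\log n}$, it is at most

$$
e^{-x^2/8}\le n^{-\lambda}e^{-x^2/16}\le C(x\sqrt n)^{-\alpha-1}\le C\bar F(b).
$$

This proves (15). For $i\in\{k,m\}$, set $g_i(s)=\bar\Phi((b-s)/\sqrt i)+g(s)$. By (14) and (15),

$$
p(i,b-s)\le Cg_i(s). \tag{16}
$$

*The sampler.* We build four samplers in turn, using Theorem 2 with $\varepsilon=1/3$. Each has bounded expected cost and weight at most $Cv(n,b)$.

1. *The measure $g_k(y)P(\xi\in dy)$.* For the part containing $\bar\Phi$, draw $T$ from $N(0,n)$ conditioned on $T>b$. Then draw $y$ from $N(mT/n,km/n)$ and use the weight $\bar\Phi(x)$. The part containing $g$ is a sum of at most three multiples of Gaussian laws restricted to intervals. The total weight is $\bar\Phi(x)+E(g(\xi))$.

2. *The measure $\bar\Phi((b-s)/\sqrt m)P(S_k\in ds)$.* Take $(y,W)$ from the first sampler. Run Theorem 2 with inputs $(k,b-y)$, obtaining $(V,Z)$. Return $V$ with weight $WZ/g_k(y)$. The measure sampled is $P(\xi>b-s)P(S_k\in ds)$, as required, and $Z/g_k(y)\le C$ by (16).

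3. *The measure $g_m(s)P(S_k\in ds)$.* Add a sampler of $g(s)P(S_k\in ds)$ to the second sampler. This takes at most three calls to Theorem 2, one of them with threshold $-\infty$. Their total weight is at most $2E(g(S_k))$, which is bounded in (15).

4. *The measure $p(m,b-s)P(S_k\in ds)$.* Take $(s,W)$ from the third sampler. Run Theorem 2 with inputs $(m,b-s)$, obtaining a weight $Z$. Return $s$ with weight $WZ/g_m(s)$. Again $Z/g_m(s)\le C$ by (16).

The last weight is at most $C_1v(n,b)$ for a fixed constant $C_1$, and the last measure has mass $p(n,b)$. By (14), rejection with $w=C_1v(n,b)$ produces the law (13) after a bounded expected number of trials. ∎

The order $d$ is optimal, since the output consists of $d$ numbers.

## 6. Implementation issues

The stored constants are the parameters of the function $a$, the number $\rho$, and $\beta$, $\delta$, $\delta'$, $n_0$, $b_0$, $N_0$, and $C_1$. Only $\rho$ has to be known exactly; the others need only satisfy the inequalities imposed in the proofs. If $f$ is bounded below on some interval, the height of $a$ may be chosen so that $a\le f$, and then $\rho=1-\int a$ is explicit. The normalization of the mean and variance in (H1) is also used exactly.

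Because $Z$ is unbiased, replication reduces the error at any fixed $(n,b)$, which is not possible with the approximation of Theorem 1. By Hoeffding's inequality, the average of $N$ replications has relative error greater than $\eta$ with probability at most $2\exp(-N\eta^2/(2\varepsilon_{n,b}^2))$. Under (H1) and (H2), the total expected work for a given accuracy and confidence level is therefore bounded over all horizons and thresholds.

The cost bounds concern expected numbers of real-arithmetic operations. Thinning permits very rare long runs, and we have not studied rounding errors. The constants are not optimized: with $u=\sqrt n/\log^4n$, the value of $n_0$ supplied by the proof is very large. We report no numerical experiments and make no claim about speed at moderate $n$.

## References

AGARWAL, A., DEY, S. AND JUNEJA, S. (2013). Efficient simulation of large deviation events for sums of random vectors using saddle-point representations. *J. Appl. Prob.* **50**, 703–720.

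ASMUSSEN, S. AND KROESE, D. P. (2006). Improved algorithms for rare event simulation with heavy tails. *Adv. Appl. Prob.* **38**, 545–558.

BERGSTRÖM, H. (1951). On asymptotic expansions of probability functions. *Skand. Aktuarietidskr.* **34**, 1–34.

BLANCHET, J. H. AND LIU, J. (2008). State-dependent importance sampling for regularly varying random walks. *Adv. Appl. Prob.* **40**, 1104–1128.

BODINI, O. AND DURAND, F. (2026). Entropic sampling of exact-size context-free trees in linear time. Preprint, arXiv:2612.02661.

CHAN, H. P., DENG, S. AND LAI, T.-L. (2012). Rare-event simulation of heavy-tailed random walks by sequential importance sampling and resampling. *Adv. Appl. Prob.* **44**, 1173–1196.

DEVROYE, L. (1988). Generating sums in constant average time. In *Proc. 1988 Winter Simulation Conf.*, pp. 425–431.

DUPUIS, P., LEDER, K. AND WANG, H. (2007). Importance sampling for sums of random variables with regularly varying tails. *ACM Trans. Model. Comput. Simul.* **17**, 1–21.

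DYER, M. (2003). Approximate counting by dynamic programming. In *Proc. 35th ACM Symp. Theory of Computing*, pp. 693–699.

ŁATUSZYŃSKI, K., KOSMIDIS, I., PAPASPILIOPOULOS, O. AND ROBERTS, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* **38**, 441–452.

MURTHY, K. R. A., JUNEJA, S. AND BLANCHET, J. (2014). State-independent importance sampling for random walks with regularly varying increments. *Stoch. Systems* **4**, 321–374.

NAGAEV, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Prob.* **7**, 745–789.

RHEE, C.-H. AND GLYNN, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operat. Res.* **63**, 1026–1043.

WAGNER, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals. *J. Comput. Phys.* **71**, 21–33.
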